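# A Complete Criterion for the Choice of Technique in the RSS Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the undiscounted discrete-time model of Robinson, Solow and Srinivasan with a continuous, strictly increasing utility function. We prove that investment in a given set of machine types suffices for a good weakly maximal program, for every utility function and every initial stock, if and only if this set generates the whole factor-price frontier. If the depreciation rate is less than one, the condition is necessary even for concave utility functions, and no good weakly maximal program builds a machine lying off the frontier. For a single type, the condition says that this type has the largest output both per unit of operating labor and per unit of construction labor. When it fails, there is a utility function for which every program investing only in this type is bad.

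**Keywords:** choice of technique; factor-price frontier; good program; Stiglitz production program; weakly maximal program

**MSC:** 49J99; 91B55; 91B62

## 1. Introduction and Preliminaries

Optimal growth without discounting is a classical source of infinite horizon control problems [1–3]. In the model of Robinson [4], Solow [5] and Srinivasan [6] (the RSS model), the central question is which types of machines should be built. Stiglitz [7] proposed investing in one type only. Programs that do so are called Stiglitz production programs.

Khan and Mitra [8] analyzed this policy for concave utility functions. They gave sufficient conditions for its optimality and an example in which it is not optimal. Much of the subsequent theory is presented in [9]. Without concavity, Zaslavski proved the existence of good weakly maximal programs in [10]. In [11], the work closest to ours, he assumed that some type $\sigma$ satisfies

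$$b_\sigma/a_\sigma\ge b_i/a_i\quad\text{and}\quad a_\sigma\ge a_i\quad\text{for all } i, \tag{1}$$

where $a_i$ is the construction labor and $b_i$ the output of a machine of type $i$. Under (1), he showed that every initial stock admits a good weakly maximal program investing only in $\sigma$ [11, Theorem 5]. He also showed that every optimal program invests only in $\sigma$, provided that the depreciation rate is less than one and the first inequality in (1) is strict for $i\ne\sigma$ [11, Theorem 6].

We make no assumption such as (1). For an arbitrary technology, we determine all sets of types that can take the place of $\{\sigma\}$ in the first of these theorems. We also extend the second theorem to arbitrary technologies and to all good weakly maximal programs.

Let $I=\{1,\dots,n\}$, let $a,b\in R^n$ have positive coordinates, and let $d\in(0,1]$ be the depreciation rate. Put $\rho=1-d$, with $\rho^0=1$, and $\bar b=\max_i b_i$. We write $uv$ for the inner product, $e(i)$ for the $i$th unit vector, $e=(1,\dots,1)$, and $u_+$ for the coordinatewise positive part.

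A *program* is a sequence $\xi=\{x(t),y(t)\}_{t=0}^\infty$ such that, for all $t$,

$$z(t):=x(t+1)-\rho x(t)\ge0,\qquad 0\le y(t)\le x(t),\qquad az(t)+ey(t)\le1. \tag{2}$$

Here $x(t)$ is the stock of machines, $y(t)$ is the part in use, and $z(t)$ is investment. Consumption is $c(t)=by(t)\in[0,\bar b]$. Programs on a finite interval are defined in the same way. Accents on $\xi$ are carried over to $x,y,z,c$.

By (2), $ax(t)\le\max\{ax(0),1/d\}$, so stocks are bounded. Controls $y,z$ that are feasible from one stock are feasible from any larger stock. In constructing programs we may therefore disregard surplus machines.

For a nonempty set $S\subset I$, an *$S$-program* is a program with $z_i(t)=0$ for all $i\notin S$ and all $t$. Its initial stock is unrestricted. Stiglitz production programs are the $\{\sigma\}$-programs.

A *utility function* is a continuous, strictly increasing function $w:[0,\infty)\to[0,\infty)$. A program $\xi$ is *weakly maximal* if

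$$\sum_{t<T}w(c'(t))\le\sum_{t<T}w(c(t))$$

for every $T\ge1$ and every program $\xi'$ on $[0,T]$ with $x'(0)=x(0)$ and $x'(T)\ge x(T)$. It is *optimal* if

$$\limsup_{T\to\infty}\sum_{t<T}\big[w(c(t))-w(c'(t))\big]\ge0$$

for every program $\xi'$ with $x'(0)=x(0)$.

We use the following results of [10]. They are restated in [11] as Corollary 1, Proposition 3, inequality (8) and Theorem 3.

**Theorem 1.** *For every utility function $w$ there is a number $\mu>w(0)$ with the following properties.*

1. *Along any program, the sums $\sum_{t<T}[w(c(t))-\mu]$ either are bounded or tend to $-\infty$.*
2. *For every $M_0>\max_i(da_i)^{-1}$ there is $M>0$ such that every initial stock $x_0\le M_0e$ admits a weakly maximal program satisfying*

$$\Big|\sum_{t=T_1}^{T_2-1}[w(c(t))-\mu]\Big|\le M\qquad\text{for all } 0\le T_1<T_2. \tag{3}$$

A program is *good* in the first alternative of assertion 1 and *bad* in the second. Since $\mu>w(0)$, a good program has $\limsup_t c(t)>0$, and hence $z(t)\ne0$ for infinitely many $t$. No program has a long-run average utility greater than $\mu$.

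Every optimal program is good, by comparison with the program in assertion 2. It is also weakly maximal, because an improvement on $[0,T]$ can be continued with the original controls.

## 2. The Main Results

For $r>0$ and nonempty $S\subset I$, set

$$G_S(r)=\max_{i\in S}\frac{b_i}{1+ra_i},\qquad G=G_I.$$

The function $G$ is the factor-price frontier of the technology in the sense of Samuelson [12]. The largest stationary consumption is $g=G(d)$, and the types attaining $G(d)$ are called *golden*.

We call $S$ *complete* if $G_S(r)=G(r)$ for all $r>0$. We call a type *efficient* if it attains $G(r)$ for some $r>0$, and we denote the set of efficient types by $E$. Neither notion depends on $d$ or $w$.

Both notions have a finite geometric description. Let $k_i=a_i/b_i$ and $l_i=1/b_i$ be the labor needed to build and to operate one unit of capacity of type $i$. Let

$$P_S=\operatorname{conv}\{(k_i,l_i):i\in S\}+R^2_+.$$

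Then $1/G_S(r)=\min\{l+rk:(k,l)\in P_S\}$. By separation, $S$ is complete if and only if $P_S=P_I$, that is, if and only if every vertex of $P_I$ is represented in $S$. The coordinatewise minimal points of $P_I$ are its vertices and the points of its bounded edges. Hence $i\in E$ if and only if $(k_i,l_i)$ is such a minimal point. This polygon is familiar from peak-load pricing with several types of plant [13].

**Theorem 2.** *Let $d\in(0,1]$ and let $S\subset I$ be nonempty. A good weakly maximal $S$-program exists for every utility function and every initial stock if and only if $S$ is complete. Moreover:*

1. *Suppose that $S$ is complete. Then every program $\xi$ can be replaced by an $S$-program with the same initial stock and the same consumption at every date, and this $S$-program is good and weakly maximal whenever $\xi$ is. In particular, (3) is attained by weakly maximal $S$-programs with the same $M$, and an optimal $S$-program exists from every stock that admits an optimal program.*
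2. *Suppose that $S$ is not complete and $d<1$. Then there are a concave, continuously differentiable utility function and an initial stock from which no good weakly maximal program is an $S$-program.*

**Theorem 3.** *Let $d<1$. For every utility function, every good weakly maximal program is an $E$-program. In particular, every optimal program is an $E$-program.*

Suppose that $d<1$, that the points $(k_i,l_i)$ are distinct, and that no three of them are collinear. Then $E$ is the smallest complete set. By Theorems 2 and 3, $E$ is then exactly the set of types that are built along some good weakly maximal program for some utility function.

In two cases, we show that an incomplete set can cause an infinite loss.

**Theorem 4.** *Assume that $S$ consists of one type or that $d=1$. If $S$ is not complete, then there is a utility function for which every $S$-program, from every initial stock, is bad.*

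For Stiglitz production programs, these theorems give the exact replacement of (1).

**Corollary 1.** *Let $d\in(0,1]$ and $\sigma\in I$. The following conditions are equivalent.*

- *(a) $b_\sigma/a_\sigma\ge b_i/a_i$ and $b_\sigma\ge b_i$ for all $i$.*
- *(b) For every utility function and every initial stock, there is a good weakly maximal $\{\sigma\}$-program.*
- *(c) For every utility function, at least one $\{\sigma\}$-program is good.*

*If $d<1$, then all good weakly maximal programs are $\{\sigma\}$-programs, for every utility function, if and only if (a) holds and $(a_i,b_i)\ne(a_\sigma,b_\sigma)$ for all $i\ne\sigma$.*

**Proof.** Condition (a) says that $(k_\sigma,l_\sigma)$ is the only vertex of $P_I$, that is, that $\{\sigma\}$ is complete. The equivalence therefore follows from Theorems 2 and 4.

For the last assertion, (a) is necessary by Theorems 1 and 2. Under (a), the set $E$ consists of the types $i$ with $(a_i,b_i)=(a_\sigma,b_\sigma)$. If $E=\{\sigma\}$, apply Theorem 3. If $E$ contains some $i\ne\sigma$, then $\{i\}$ is complete. There is then a good weakly maximal $\{i\}$-program, and its investment is not identically zero. □

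Condition (1) implies (a). The converse is false, as $a=(1,2)$, $b=(2,1)$, $\sigma=1$ shows.

Section 3 contains three lemmas, which are used in Section 4 to prove assertion 1 of Theorem 2 and Theorem 3. Section 5 proves assertion 2 of Theorem 2. Section 6 proves Theorem 4, which also gives the necessity of completeness in Theorem 2 when $d=1$.

## 3. Auxiliary Results

Put $C=be+\bar b\,(ae)$.

**Lemma 1.** *Let $\xi$ be a program, let $0\le C\delta<c(T)$, and let $x'\in R^n_+$ satisfy $x'\ge x(T)-\delta e$. Then one can pass in one period from $x'$ to a stock at least $x(T+1)$ while consuming at least $c(T)-C\delta$.*

**Proof.** Let $\kappa=\delta(ae)/(ey(T))$. Since $c(T)\le\bar b\,ey(T)$, we have $\kappa<1$. Take

$$z'=z(T)+\delta e,\qquad y'=(1-\kappa)(y(T)-\delta e)_+.$$

Then $y'\le x'$, $az'+ey'\le az(T)+ey(T)$, and $\rho x'+z'\ge x(T+1)$. Finally, $by'\ge c(T)-\delta\,be-\kappa c(T)\ge c(T)-C\delta$. □

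**Lemma 2.** *Let $\xi$ be weakly maximal, and let $\xi'$ be a program with $x'(0)=x(0)$. Suppose that $\tau_q\to\infty$, $\inf_q c(\tau_q)>0$ and $x'(\tau_q)-x(\tau_q)\to0$. Then*

$$\limsup_{q\to\infty}\sum_{t<\tau_q}\big[w(c'(t))-w(c(t))\big]\le0.$$

*Such a sequence exists if $\xi$ is good and $z'(t)=z(t)$ for all large $t$.*

**Proof.** Follow $\xi'$ up to date $\tau_q$, and then use Lemma 1 to reach a stock at least $x(\tau_q+1)$. By the uniform continuity of $w$ on $[0,\bar b]$, the utility in this last period is at least $w(c(\tau_q))-o(1)$. Weak maximality gives the inequality. For the last assertion, note that $\limsup_t c(t)>0$ and that $x'(t)-x(t)$ tends to zero geometrically. □

The next lemma develops the substitution argument of [11, Lemma 2]. That argument keeps construction labor fixed. We keep capacity fixed instead, and we allow a machine to be replaced by a mixture of types.

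**Lemma 3.** *Let $\xi$ be a program. For each type $i$ and date $s$, let $\lambda^{i,s}$ be a probability vector on $I$ such that*

$$k^{i,s}:=\sum_j\lambda^{i,s}_jk_j\le k_i,\qquad l^{i,s}:=\sum_j\lambda^{i,s}_jl_j\le l_i.$$

*Put $v^{i,s}=b_iz_i(s)\sum_j\lambda^{i,s}_je(j)/b_j$. Let $\chi_i(t)=y_i(t)/x_i(t)$, with $0/0=0$. Then there is a program $\xi'$ with*

$$x'(0)=x(0),\qquad z'(s)=\sum_iv^{i,s},\qquad c'(t)=c(t)\quad\text{for all } s,t.$$

*At date $t$, the labor used by $\xi$ minus the labor used by $\xi'$ equals*

$$\sum_i(k_i-k^{i,t})b_iz_i(t)+\sum_i\sum_{s<t}\chi_i(t)\rho^{t-s-1}(l_i-l^{i,s})b_iz_i(s). \tag{4}$$

**Proof.** Define

$$x^i(t)=\rho^tx_i(0)e(i)+\sum_{s<t}\rho^{t-s-1}v^{i,s},\qquad x'(t)=\sum_ix^i(t),\qquad y'(t)=\sum_i\chi_i(t)x^i(t).$$

Then $0\le y'(t)\le x'(t)$. Since $bv^{i,s}=b_iz_i(s)$, we have $bx^i(t)=b_ix_i(t)$, and hence $c'(t)=c(t)$. The identities $av^{i,s}=k^{i,s}b_iz_i(s)$ and $ev^{i,s}=l^{i,s}b_iz_i(s)$ give (4). This expression is nonnegative, so $\xi'$ is a program. □

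## 4. Proofs of Assertion 1 of Theorem 2 and of Theorem 3

**Proof of assertion 1 of Theorem 2.** Since $P_S=P_I$, each type $i$ has a probability vector $\lambda^i$ that is supported on $S$ and satisfies the inequalities of Lemma 3. Apply that lemma with $\lambda^{i,s}=\lambda^i$. This turns any program $\xi$ into an $S$-program $\tilde\xi$ with the same initial stock and the same consumption. Goodness, optimality and (3) are therefore preserved.

Let $\xi$ be good and weakly maximal, and suppose that $\tilde\xi$ is not weakly maximal. Then some program on $[0,T]$ starts at $x(0)$, ends with a stock at least $\tilde x(T)$, and gains utility $\epsilon>0$ over $\tilde\xi$.

Apply Lemma 3 to $\xi$ again, now with $\lambda^{i,s}=\lambda^i$ for $s<T$ and $\lambda^{i,s}=e(i)$ for $s\ge T$. The resulting program has stock $\tilde x(T)$ at date $T$. For $t\ge T$, it has consumption $c(t)$ and investment $z(t)$. Use its controls to continue the improving program. We obtain a program that gains $\epsilon$ over $\xi$ on every horizon beyond $T$ and eventually has the same investment as $\xi$. This contradicts Lemma 2. □

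**Proof of Theorem 3.** Let $\xi$ be good and weakly maximal, and suppose that $z_i(s)>0$ for some $i\notin E$. We first find a program $\xi'$ with the same initial stock, the same consumption, the same investment after date $s$, and unused labor at some date $t_0\ge s$.

If $y_i(t)=0$ for all $t>s$, simply cancel the investment $z_i(s)$. Otherwise, use the fact that $(k_i,l_i)$ is not minimal in $P_I$ to choose $\lambda^{i,s}$ for which at least one inequality of Lemma 3 is strict. Leave all other investments unchanged. Since $\rho>0$, the saving (4) is positive either at date $s$ or at a date $t>s$ with $y_i(t)>0$.

Use the free labor at $t_0$ to build additional machines $\epsilon e$, where $\epsilon>0$. Choose $t_1>t_0$ with $z'(t_1)\ne0$, and choose $\theta\in(0,1)$ with $\theta z'(t_1)\le\epsilon\rho^{t_1-t_0}e$. Reduce the investment at $t_1$ to $(1-\theta)z'(t_1)$. All stocks remain at least as large as those of $\xi'$.

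At date $t_1$ there are now both free labor and idle machines. Consumption at $t_1$ can therefore be raised while all other consumption is kept unchanged. This contradicts Lemma 2. □

## 5. Proof of Assertion 2 of Theorem 2

Assume that $d<1$ and that $S$ is not complete. We write $K(t)=ax(t)$. The arguments use support prices and value losses, a method developed in [1–3] and applied to the RSS model in [8].

### 5.1. The Case in Which $G_S(r)<G(r)$ for Some $r>d$

We choose a utility function that acts as a floor on consumption. The relevance of such a floor to the choice of technique goes back to the exchange between Robinson and Stiglitz [14,15].

Let $i$ attain $p=G(r)$, and define $\eta>0$ by $1+\eta=G(r)/G_S(r)$. Put $x_0=e(i)/(1+da_i)$ and $\alpha=bx_0$. The constant sequence $x(t)=y(t)=x_0$ is a program $\xi^*$ with consumption $\alpha$.

Along an $S$-program from $x_0$, the types outside $S$ produce at most $\rho^t\alpha$ at date $t$. Hence

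$$(1+\eta)c(t)-\eta\rho^t\alpha\le p\,[ey(t)+r\,ay(t)]\le p\,[1-K(t+1)+(\rho+r)K(t)].$$

Let $\gamma=(\rho+r)^{-1}<1$. Multiply by $(1-\gamma)\gamma^t$, sum over $t$, and use the identity $p[1+(r-d)K(0)]=\alpha$. This gives

$$(1-\gamma)\sum_{t\ge0}\gamma^tc(t)\le\alpha_0:=\frac{\alpha}{1+\eta}\Big(1+\eta\,\frac{1-\gamma}{1-\gamma\rho}\Big)<\alpha.$$

Fix $\alpha_0<\alpha_1<\alpha_2<\alpha$, and fix $T_0$ with $(1-\gamma^{T_0})\alpha_1>\alpha_0$. Every $S$-program from $x_0$ then has $c(t_0)<\alpha_1$ for some $t_0<T_0$.

Choose $M_1$ such that $x(t)\le M_1e$ along all programs from $x_0$. Choose $A>1$ with

$$A(\alpha-\alpha_1)>T_0\bar b+CM_1. \tag{5}$$

Let $w$ be a concave, continuously differentiable utility function with $w'\ge A$ on $[0,\alpha_1]$ and $w'\le1$ on $[\alpha_2,\infty)$.

Let $\xi$ be a good $S$-program from $x_0$. Since $\mu\ge w(\alpha)>w(\alpha_2)$, there is a first date $T\ge T_0$ with $c(T)>\alpha_2$. For small $\theta>0$, follow $(1-\theta)\xi+\theta\xi^*$ up to date $T$, and then apply Lemma 1 with $\delta=\theta M_1$. The new program ends with a stock at least $x(T+1)$. Relative to $\xi$:

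- it gains at least $\theta A(\alpha-\alpha_1)$ at date $t_0$;
- it loses nothing at dates $t<T$ with $c(t)\le\alpha_2$;
- it loses at most $\theta\bar b$ at each of the other dates $t<T$, of which there are at most $T_0$;
- it loses at most $\theta CM_1$ at date $T$.

By (5), $\xi$ is not weakly maximal.

### 5.2. The Case in Which $G_S=G$ on $[d,\infty)$

By continuity, this is the only remaining case. The set $S$ now contains golden types. Let $\sigma$ be one of them with the largest $a_\sigma$, and put $\hat y=1/(1+da_\sigma)=g/b_\sigma$.

*Step 1. A wage at which $S$ is insufficient.* For $0<p<\bar b$, let

$$H_S(p)=\max_{m\in S}\frac{b_m-p}{a_m},\qquad H=H_I>0.$$

The function $G$ decreases continuously from $\bar b$ to $0$. If $p=G(r)$, then the types attaining $H(p)$ are exactly those attaining $G(r)$. Hence the open set $O=\{p:H_S(p)<H(p)\}$ is nonempty, and $\underline p:=\inf O\ge g$.

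If type $j$ attains $H(p')$, then

$$\frac{(b_m-p)_+}{a_m}\le\frac{(b_j-p)_+}{a_j}\qquad\text{whenever } b_m\le b_j\text{ and }p\ge p'. \tag{6}$$

Indeed, for $b_m>p$ we have $(b_m-p)/(b_m-p')\le(b_j-p)/(b_j-p')$.

Since $\underline p\notin O$, some $j\in S$ attains $H(\underline p)$. Also, $\sigma$ attains $H(g)$. If $b_j$ or $b_\sigma$ were equal to $\bar b$, then (6) would make $O$ empty. Therefore $\underline p<\max\{b_j,b_\sigma\}<\bar b$.

Let $\mathcal B=\{g\}\cup\{b_m:b_m\ge b_\sigma\}$. Choose $p^*\in O\setminus\mathcal B$ with $p^*<\max\{b_j,b_\sigma\}$. Its two neighbors in $\mathcal B$ satisfy

$$g\le B^-<p^*<B^+<\bar b.$$

Let $i$ attain $H(p^*)$. Then $b_i>p^*$, and (6) gives $b_i>b_\sigma$. Hence $b_i\ge B^+$.

*Step 2. Prices.* Choose an integer $T_0\ge1$ and a number $p_{T_0}\in[B^-,B^+]$, and put $p_t=B^+$ for $1\le t<T_0$ and $p_t=B^-$ for $t>T_0$, in such a way that

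$$d\sum_{t\ge1}\frac{\rho^{t-1}}{p_t}=\frac1{p^*}.$$

This is possible because, as $T_0$ and $p_{T_0}$ vary, the left side takes every value in $(1/B^+,1/B^-]$. Define vectors $\pi(t)$ and $V(t)$ by

$$\pi_m(t)=(b_m/p_t-1)_+,\qquad V(t)=\sum_{s>t}\rho^{s-t-1}\pi(s).$$

If $b_m\ge b_\sigma$, then $b_m\notin(B^-,B^+)$, and so $V_m(0)=(b_m-p^*)_+/(dp^*)$. If $b_m<b_\sigma$, then (6) gives $V_m(0)/a_m\le V_\sigma(0)/a_\sigma$. Since $p^*\in O$, there is $\omega>0$ with

$$\max_{m\in S}V_m(0)/a_m<\omega<V_i(0)/a_i. \tag{7}$$

If $B^-=g$, then $B^+=b_\sigma$, and we put $T_1=T_0$. If $B^->g$, we redefine $p_t=g$ for $t\ge T_1$, where $T_1>T_0$ is so large that (7) still holds for the redefined $V$.

In both cases, $p_t$ is nonincreasing, $p_{T_1}\le b_\sigma$, and $p_t=g$ for $t>T_1$. Since $b_m/g-1\le da_m$, with equality for golden types, we obtain

$$V(t)\le a\ \text{ for all }t\ge0,\qquad V_m(t)=a_m\ \text{ for golden } m\text{ and }t\ge T_1. \tag{8}$$

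In particular, $\omega<1$.

*Step 3. A reference program.* Let $N^*=\hat y$ if $\rho<\hat y$. Otherwise let $N^*$ be any number in $(\rho,1)$. In both cases, $\rho<N^*<1$ and $N^*\ge\hat y$.

Choose types $h$ and $j^+$ with $b_h=\bar b$ and $b_{j^+}=B^+$. If $B^->g$, also choose $j^-$ with $b_{j^-}=B^-$. For a small $\delta>0$, define

$$x_0=\tfrac12e(h)+X^+e(j^+)+X^-e(j^-),\qquad z^*(0)=\delta e(i),\qquad z^*(t)=0\quad(1\le t<T_1),$$

with $x^*(0)=x_0$. The amounts $X^\pm$ are determined as follows.

- If $B^-=g$, omit the last term of $x_0$ and choose $X^+$ so that $ex^*(T_1)=N^*$.
- If $B^->g$, choose $X^+$ so that at date $T_0$ there is exactly one unit of machines with output at least $B^+$. At most $\rho<N^*$ units of them remain at date $T_1$. Choose $X^->0$ so that $ex^*(T_1)=N^*$.

For small $\delta$ we have $X^+>1/2$ and $ex^*(t)>1$ for all $t<T_1$. At these dates, assign all labor not used for investment to the most productive machines.

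For $t\ge T_1$, put $N(t)=ex^*(t)$, use all machines, and invest the remaining labor $1-N(t)$ in type $\sigma$. Then

$$N(t+1)-\hat y=(\rho-1/a_\sigma)(N(t)-\hat y).$$

If $\rho<\hat y$, then $N(t)=\hat y$ throughout. Otherwise $\rho a_\sigma\ge1$. In either case, $N(t)$ is nonincreasing and tends to $\hat y$. This defines a program $\xi^*$.

Every program satisfies

$$c(t)/p_t\le ey(t)+\pi(t)y(t)\le1-az(t)+\pi(t)x(t)\qquad(t\ge1). \tag{9}$$

For small $\delta$, the program $\xi^*$ employs all labor, uses every machine with $b_m>p_t$, and uses no machine with $b_m<p_t$. It therefore satisfies (9) with equality. Both statements also hold at $t=0$ if we put $p_0=B^+$.

We check that $c^*(t)$ is strictly decreasing. First, for small $\delta$,

$$c^*(0)=B^++\tfrac12(\bar b-B^+)-\delta a_iB^+>B^++\tfrac\rho2(\bar b-B^+)+\delta\bar b\ge c^*(1).$$

For $1\le t<T_1$, we have $y^*(t+1)\le\rho x^*(t)$ and $\pi_h(t)x_h^*(t)>0$. Hence

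$$c^*(t+1)/p_t\le1+\rho\,\pi(t)x^*(t)<c^*(t)/p_t.$$

For $t\ge T_1$, investment in golden types satisfies $bz=g(ez+d\,az)$. Full use of machines and labor then gives

$$c^*(t+1)-g=\rho\,(c^*(t)-g)+g\,(N(t+1)-N(t)). \tag{10}$$

All machines present have output at least $b_\sigma$, and type $h$ has more, so $c^*(t)>b_\sigma\hat y=g$. By (10), $c^*(t)$ decreases strictly to $g$.

*Step 4. The utility function.* We have $\omega/B^+\le1/p_1\le1/p_2\le\dots\le1/g$. We can therefore choose $w$ with $w(0)=0$ and with a continuous, positive, nonincreasing derivative such that

$$w'(c^*(0))=\omega/B^+,\qquad w'(c^*(t))=1/p_t\quad(1\le t\le T_1),$$

$$w'=1/g\ \text{ on }[g,c^*(T_1+1)],\qquad w'>1/g\ \text{ on }[0,g).$$

Let $\xi$ be any good $S$-program from $x_0$. We show that it is not weakly maximal.

*Step 5. A limit point of $\xi$.* We have $c(t)/g=1+K(t)-K(t+1)-D(t)$, where

$$D(t)=[1-az(t)-ey(t)]+d\,a(x(t)-y(t))+(e+da-b/g)\,y(t)$$

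is a sum of three nonnegative terms. The function $\psi(c)=w(g)+(c-g)/g-w(c)$ is nonnegative, and it is positive on $[0,g)$. Moreover,

$$\sum_{t<T}[w(c(t))-w(g)]=K(0)-K(T)-\sum_{t<T}[D(t)+\psi(c(t))].$$

The left side is bounded below, because $\xi$ is good and $\mu\ge w(g)$. Hence $D(t)\to0$ and $\liminf_t c(t)\ge g$. Since $\sum_{t<T}(c(t)/g-1)\le K(0)$, in fact $\liminf_tc(t)=g$.

Choose $\tau_q\to\infty$ with $c(\tau_q)\to g$ and $x(\tau_q)\to\hat x$. Since $D(t)\to0$ and $\xi$ is an $S$-program, $\hat x$ is supported on golden types in $S$, and $b\hat x=g$. Thus $(e+da)\hat x=1$. Put $\hat N=e\hat x$ and $\hat a=a\hat x/\hat N$. Then $\hat a\le a_\sigma$ and $\hat N=1/(1+d\hat a)\ge\hat y$.

*Step 6. Steering $\xi^*$ to $\hat x$.* We change the golden investments of $\xi^*$ so that $x^*(t)\to\hat x$. The function $w$ stays fixed.

Suppose first that $\hat a=a_\sigma$. Then all types in the support of $\hat x$ have the same coefficients as $\sigma$. For $t\ge T_1$, invest in the mixture $\hat x/\hat N$ instead of $e(\sigma)$. Consumption is unchanged, and $z^*(t)\to d\hat x$.

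Suppose now that $\hat a<a_\sigma$. Choose $T_2>T_1$ with $N(T_2)\le\hat N$, and choose $\kappa\in(0,d)$ with $g\kappa\le d\,(c^*(T_1+1)-g)$. For $t\ge T_2$, use all machines and require

$$az^*(t)=1-N(t),\qquad ez^*(t)=dN(t)+\kappa(\hat N-N(t)).$$

Then $N(t+1)=N(t)+\kappa(\hat N-N(t))$, so $N(t)$ is nondecreasing and tends to $\hat N$. Since $\hat y\le N(t)\le\hat N$, the ratio of the two required values lies in $[\hat a,a_\sigma]$. The two requirements are therefore met by a unique nonnegative combination $z^*(t)$ of $\hat x$ and $e(\sigma)$, and $z^*(t)\to d\hat x$. By (10) and induction, $c^*(t)\in[g,c^*(T_1+1)]$ for all $t>T_1$.

In both cases, $x^*(t)\to\hat x$, equality holds in (9) along $\xi^*$, and $w'(c^*(t))=1/p_t$ for all $t\ge1$.

*Step 7. Comparison.* Put $u(t)=x(t)-x^*(t)$ and $\zeta(t)=z(t)-z^*(t)$. Concavity and (9) give

$$w(c(0))-w(c^*(0))\le-\omega\,a\zeta(0),\qquad w(c(t))-w(c^*(t))\le\pi(t)u(t)-a\zeta(t)\quad(t\ge1).$$

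We also have $u(1)=\zeta(0)$ and

$$\pi(t)u(t)=V(t-1)u(t)-V(t)u(t+1)+V(t)\zeta(t).$$

Summing, and using (7) and (8), we obtain

$$\begin{aligned}\sum_{t<T}[w(c(t))-w(c^*(t))]&\le(V(0)-\omega a)\zeta(0)+\sum_{t=1}^{T-1}(V(t)-a)\zeta(t)-V(T-1)u(T)\\&\le-\delta\,(V_i(0)-\omega a_i)-V(T-1)u(T).\end{aligned}$$

Along $T=\tau_q$, the right side tends to a negative number, while $u(\tau_q)\to0$ and $c(\tau_q)\to g>0$. By Lemma 2, $\xi$ is not weakly maximal. This proves assertion 2 of Theorem 2. □

## 6. Proof of Theorem 4

It suffices to find a continuous nondecreasing function $\phi$ and numbers $\mu_0<\mu_1$ with two properties:

- the upper long-run average of $\phi(c(t))$ is at most $\mu_0$ along every $S$-program;
- the lower long-run average of $\phi(c(t))$ is at least $\mu_1$ along some program.

Indeed, take $w(c)=\phi(c)-\phi(0)+\epsilon_0c$ with $0<\epsilon_0\bar b<\mu_1-\mu_0$. Then every $S$-program has upper average utility less than $\mu$, and so it is bad.

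By continuity, we can choose $r\ne d$ with $G_S(r)<G(r)$. Let $i$ attain $G(r)$.

### 6.1. The Case $S=\{\sigma\}$, $d<1$

Write $k=k_\sigma$ and $l=l_\sigma$, and put

$$g_\sigma=\frac1{l+dk},\qquad\kappa=(l+rk)-(l_i+rk_i)>0,\qquad\nu=\rho+r.$$

Then $\nu>\rho$ and $\nu\ne1$. For small $\epsilon>0$, let $\bar c=g_\sigma+\epsilon$ and $L=\log(1/\epsilon)$. We compare how long consumption can stay above $g_\sigma$ with and without type $i$. All implied constants below are independent of $\epsilon$.

Consider an $S$-program, and let $X(t)=b_\sigma x_\sigma(t)$. For large $t$, we have $X(t)\le2/(dk)$, and the other types have total capacity less than $\epsilon/6$. If $c(t)>g_\sigma+\epsilon/2$ at such a date, then type $\sigma$ produces at least $g_\sigma+\epsilon/3$. Consequently,

$$X(t)-g_\sigma\ge\epsilon/3,\qquad X(t+1)-g_\sigma\le\rho\,(X(t)-g_\sigma).$$

Hence, eventually, at most $J_0=L/\log(1/\rho)+O(1)$ such dates occur consecutively. The bound $J_0$ is the same for all $S$-programs.

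We now allow type $i$ as well. Describe a stock by the capacities $(X,Z)$ of types $\sigma$ and $i$. Fix a small $\delta>0$, independent of $\epsilon$, and put $Z_0=\epsilon/(\kappa g_\sigma)$. For $Z_0\le Z\le\delta$, the move

$$(\bar c-Z,\ Z)\longrightarrow(\bar c-\nu Z,\ \nu Z) \tag{11}$$

is feasible with consumption $\bar c$. Indeed, it requires new capacities $d\bar c-rZ\ge0$ and $rZ$, and the total labor is $\bar c/g_\sigma-\kappa Z\le1$.

If $\nu<1$, start with $Z=\delta$ and repeat (11). This gives $J_1=L/\log(1/\nu)-O(1)$ consecutive dates with consumption $\bar c$.

If $\nu>1$, choose $\theta\in(0,\rho)$ such that

$$\frac1{\log(1/\theta)}+\frac1{\log\nu}>\frac1{\log(1/\rho)}.$$

For a sufficiently large constant $\Lambda$ and for $\Lambda\epsilon\le W\le\delta$, both moves

$$(\bar c+W,\ 0)\longrightarrow(\bar c+\theta W,\ 0),\qquad(\bar c+W,\ 0)\longrightarrow(\bar c-Z_0,\ Z_0)$$

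are feasible with consumption $\bar c$. Their investments are nonnegative, and they require at most $\bar c/g_\sigma-k(\rho-\theta)W$ and $\bar c/g_\sigma-k\rho W+k_iZ_0$ units of labor, respectively. Start with $W=\delta$ and repeat the first move while $\theta W\ge\Lambda\epsilon$. Then make the second move, and repeat (11) while $Z\le\delta$. This gives

$$J_1=\frac L{\log(1/\theta)}+\frac L{\log\nu}-O(1)$$

consecutive dates with consumption $\bar c$.

In both cases, $J_1>J_0$ for small $\epsilon$, and all stocks used lie within $O(\delta)$ of $(g_\sigma,0)$. One period without consumption suffices to restore at least the initial stock, because this requires labor $dkg_\sigma+O(\delta)<1$. The cycle can therefore be repeated forever.

Let $\phi$ be continuous and nondecreasing, equal to $0$ on $[0,g_\sigma+\epsilon/2]$ and to $1$ on $[\bar c,\infty)$. The two required properties hold with $\mu_0=J_0/(J_0+1)$ and $\mu_1=J_1/(J_1+1)$.

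### 6.2. The Case $d=1$

For $K,L\ge0$, let $F_S(K,L)$ be the maximum of $by$ over all $y\ge0$ supported on $S$ with $ay\le K$ and $ey\le L$. Put $F=F_I$. These functions are continuous, concave and nondecreasing, and

$$F_S(K,L)\le G_S(r)(L+rK),\qquad F(K,L)\le G(r)(L+rK). \tag{12}$$

The second inequality is an equality when $K=a_iL$. By concavity, $F$ is therefore strictly increasing in $K$ on $[0,a_iL]$ and strictly increasing in $L$ on $[0,K/a_i]$.

An $S$-program with $u_t=az(t)$ satisfies $c(t)\le F_S(u_{t-1},1-u_t)$ for $t\ge1$. Conversely, any sequence $u_t\in[0,1]$ yields a program with $c(t)=F(u_{t-1},1-u_t)$ for $t\geq 1$.

Put $u^*=a_i/(1+a_i)$ and $\alpha=F(u^*,1-u^*)=G(r)(1-u^*+ru^*)$. Let $[u_-,u_+]$ be the interval on which $F(u,1-u)\ge\alpha$, and put $\beta=F(u_+,1-u_-)\ge\alpha$.

We claim that, for every two-sided sequence $u_t\in[0,1]$,

$$F_S(u_{t-1},1-u_t)\ge\alpha\ \text{ for all }t\quad\Longrightarrow\quad F_S(u_{-1},1-u_0)<\beta. \tag{13}$$

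Let $\bar u=\sup_t u_t$ and $\underline u=\inf_t u_t$. By monotonicity and continuity, $F_S(u,1-u)\ge\alpha$ for $u=\bar u$ and for $u=\underline u$. Hence both numbers lie in $[u_-,u_+]$.

If $r<1$, then (12) gives $\bar u<u^*$. Since $u^*\le a_i(1-\underline u)$, it follows that

$$F(\bar u,1-\underline u)<F(u^*,1-\underline u)\le\beta.$$

If $r>1$, then (12) gives $\underline u>u^*$. Since $1-u^*\le\bar u/a_i$, it follows that

$$F(\bar u,1-\underline u)<F(\bar u,1-u^*)\le\beta.$$

This proves (13).

By compactness, there are $\eta\in(0,\beta)$ and an integer $T\ge1$ with the following property. If an $S$-program has $c(t)>\beta-\eta$ at a date $t>T$, then $c(s)<\alpha-2\eta$ for some $s$ with $|s-t|\le T$. Otherwise, a limit of shifted sequences would contradict (13). Define

$$\phi(c)=(c-\beta+\eta)_+-A(\alpha-\eta-c)_+,\qquad A=(2T+1)\bar b/\eta.$$

Each positive value of $\phi(c(t))$ is at most $\bar b$. Each date $s$ as above carries a penalty of at least $(2T+1)\bar b$ and accounts for at most $2T+1$ dates $t$. Hence the upper average of $\phi(c(t))$ is at most $\mu_0=0$ along every $S$-program.

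Finally, let $u_t$ rise from $u_-$ to $u_+$ in $J$ equal steps, return to $u_-$ in one step, and repeat. For large $J$, uniform continuity gives consumption at least $\alpha-\eta$ during the rise. The return step gives consumption $\beta$. The average of $\phi(c(t))$ is therefore at least $\mu_1=\eta/(J+1)>0$.

This proves Theorem 4 and completes the proof of Theorem 2. □

## 7. Conclusions

The golden rule uses the factor-price frontier at the single rate $r=d$. We have shown that a set of machine types suffices for good weakly maximal programs, for all utility functions and initial stocks, exactly when it generates the frontier at every rate. For $d<1$, this remains true within the class of concave utility functions, and such programs never build types off the frontier. For Stiglitz production programs, the exact condition is that $\sigma$ maximize both $b_i/a_i$ and $b_i$.

We have not addressed whether optimal programs exist for every nonconcave utility function. We also leave open whether Theorem 4 extends to sets of several types when $d<1$.
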